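# SHARP DISTRIBUTION-FREE TAIL BOUNDS FOR THE $L_1$ ERROR OF PARTITIONING ESTIMATES WITH UNBOUNDED RESPONSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider the partitioning estimate $m_n$ of $m(x)=\mathbb E(Y\mid X=x)$, built on nonrandom partitions that satisfy the conditions of Devroye and Györfi (1985), and write $\mu$ for the law of $X$. We remove the boundedness assumption from their tail inequality. If $Y$ is integrable and unbounded, then for all $\varepsilon>0$, $0<c<1$ and large $n$,

$$\mathbb P\Big(\int|m_n-m|\,d\mu>\varepsilon\Big)\le 8n\,\mathbb E\exp(-cn\varepsilon/|Y|).$$

For every such law of $Y$ and every $\varepsilon>0$, $c>1$, there is a joint law for which, with cubic partitions, the reverse inequality holds with $1/2$ in place of $8$. If $|Y|\le K$, their bound $\exp(-c(\varepsilon/K)^2n)$ holds for every $c<1/2$, and $1/2$ cannot be raised. For bounded $m$ and independent Weibull-type noise of index greater than one, such as Gaussian noise, we find the exact exponent for each $\mu$ of infinite support.

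## INTRODUCTION

Suppose that the pairs $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ are independent and have a common law on $\mathbb R^d\times\mathbb R$ with $\mathbb E|Y|<\infty$. Write $\mu$ for the law of $X$ and $m$ for the regression function.

For each $n$, fix a nonrandom partition $\mathcal P_n$ of $\mathbb R^d$ into at most countably many Borel cells. Let $A_n(x)$ be the cell containing $x$, and let $N(A)$ count the $X_i$ that lie in $A$. The *partitioning estimate* is

$$m_n(x)=\begin{cases}\dfrac1{N(A_n(x))}\displaystyle\sum_{i:\,X_i\in A_n(x)}Y_i,& N(A_n(x))>0,\\[3mm] \dfrac1n\displaystyle\sum_{i=1}^nY_i,&\text{otherwise.}\end{cases}\tag{1}$$

Put $J_{n,r}=\int|m_n-m|^r\,d\mu$ for $r\ge1$, and $J_n=J_{n,1}$. The conditions on the partitions are that, for every ball $S$,

$$\frac1n\,\#\{A\in\mathcal P_n:A\cap S\ne\emptyset\}\to0,\tag{2}$$

$$\sup\{\operatorname{diam}A:A\in\mathcal P_n,\ A\cap S\ne\emptyset\}\to0.\tag{3}$$

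For *cubic* partitions, that is, grids of mesh $h_n$, they amount to $h_n\to0$ and $nh_n^d\to\infty$.

Devroye and Györfi (1985) showed that (2), (3) and $|Y|\le K$ imply

$$\mathbb P(J_n>\varepsilon)\le\exp(-c(\varepsilon/K)^2n),\qquad n\ge n_0,\tag{4}$$

with $c=1/400$. Later proofs use McDiarmid's inequality. See Devroye, Györfi and Lugosi (1996, Theorem 9.4), where the constant is $1/32$ for two-class discrimination, and Györfi, Kohler, Krzyżak and Walk (2002, Section 23.1). These inequalities also need a bounded response.

For unbounded $Y$, strong consistency has been proved after modifying the estimate (Györfi, 1991), or under conditions on the moments and the partitions (Zhang, 1995; Hansmann, Kohler and Walk, 2019). Ben-Hamou and Guyader (2023) give deviation bounds for a median-of-means version, assuming bounded conditional variance, a Lipschitz $m$ and a lower bound on the mass of balls. We know of no earlier sharp bound for $\mathbb P(J_n>\varepsilon)$ with unbounded $Y$.

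The difficulty comes from nearly empty cells. A cell of mass $\lambda/n$ holds exactly one observation with probability about $\lambda e^{-\lambda}$, and that response then receives the weight $\lambda/n$. We show that, for every $\mu$ and every partition, the weights multiplied by $n$ can be compared with independent exponential variables.

## MAIN RESULTS

For $t>0$ and a given $r\ge 1$ define

$$H_n(t)=n\,\mathbb E\exp(-nt/|Y|^r),$$

where $e^{-\infty}=0$. If $Y$ is unbounded and $\mathbb E|Y|^r<\infty$, then

$$H_n(t)\to0\qquad\text{and}\qquad \frac1n\log H_n(t)\to0.\tag{5}$$

The first limit follows by dominated convergence, since $ne^{-nt/u}\le u/t$. The second then follows from $H_n(t)\ge e^{-nt/u}\,\mathbb P(|Y|^r>u)$, valid for every $u>0$.

**Theorem 1** *Assume (2) and (3), and let $\varepsilon>0$. The law $\mu$ is arbitrary.*

*(i) If $|Y|\le K$ a.s., then for every $0<c<1/2$ there is an $n_0$ for which (4) holds.*

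*(ii) If $Y$ is unbounded and $\mathbb E|Y|^r<\infty$, where $r\ge1$, then for every $0<c<1$ there is an $n_0$ such that*

$$\mathbb P(J_{n,r}>\varepsilon)\le 8H_n(c\varepsilon),\qquad n\ge n_0.\tag{6}$$

As in (4), $n_0$ may depend on the parameters, the partitions and the law of $(X,Y)$. The next theorem shows that (6) is sharp for *each* law of the response, up to a constant factor and an arbitrarily small change of $\varepsilon$.

**Theorem 2** *Let $r\ge1$, $\varepsilon>0$ and $c>1$, and let $F$ be a law on $\mathbb R$ with unbounded support and finite $r$-th absolute moment. There is a pair $(X,Y)$, with $Y$ distributed according to $F$, such that for every cubic sequence with $h_n\to0$ and all large $n$,*

$$\mathbb P(J_{n,r}>\varepsilon)\ge\tfrac12H_n(c\varepsilon).\tag{7}$$

In the remarks $r=1$, and (2) and (3) are assumed.

**Remark 1** By (5) and (7), an exponential bound for all joint laws with a given integrable $Y$-marginal exists if and only if $Y$ is bounded. No $c>1/2$ works in (4) for all $\varepsilon$. Indeed, take $X$ constant and $Y=\pm K$ with equal probabilities. For small $\varepsilon$, Cramér's theorem gives the exponent $\frac12(\varepsilon/K)^2+O((\varepsilon/K)^4)$.

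**Remark 2** For $s\ge1$ we have $\sum_nn^{s-1}e^{-n/u}\sim\Gamma(s)u^s$ as $u\to\infty$. Hence $\mathbb E|Y|^s<\infty$ implies

$$\sum_nn^{s-2}\,\mathbb P(J_n>\varepsilon)<\infty .$$

If $\mathbb E|Y|^s=\infty$, the series diverges in the setting of Theorem 2. This is a distribution-free analogue of the theorem of Baum and Katz (1965).

**Remark 3** Suppose that $-\log\mathbb P(|Y|>t)\sim at^\alpha$ with $a,\alpha>0$. For $t>0$ and $0<b<a$,

$$e^{-x/t}\,\mathbb P(|Y|>t)\le\mathbb Ee^{-x/|Y|}\le\mathbb Ee^{b|Y|^\alpha}\exp\Big(-\min_{u>0}\,(x/u+bu^\alpha)\Big).$$

So Theorem 1 gives, for every $\mu$,

$$-\log\mathbb P(J_n>\varepsilon)\ge(1-o(1))\,(1+\alpha)\,a^{1/(1+\alpha)}\,(n\varepsilon/\alpha)^{\alpha/(1+\alpha)}.\tag{8}$$

By Theorem 2 the constant cannot be increased. For bounded $m$ and independent $N(0,\sigma^2)$ noise, the right side is $(\frac32-o(1))(n\varepsilon/\sigma)^{2/3}$.

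For additive noise we can also determine the exponent for an individual $\mu$. Let $\alpha>1$ and $\beta=\alpha/(\alpha-1)$. For a finite family $\mathcal B\subset\mathcal P_n$ of cells of positive measure, put

$$\mu(\mathcal B)=\sum_{A\in\mathcal B}\mu(A),\qquad\|\mathcal B\|=\Big(\sum_{A\in\mathcal B}\mu(A)^\beta\Big)^{1/\beta}.$$

**Theorem 3** *Assume (2) and (3), and suppose that $\mu$ has infinite support. Let $Y=m(X)+Z$, where $m$ is bounded, $Z$ is centred and independent of $X$, and $-\log\mathbb P(|Z|>t)\sim at^\alpha$ with $a>0$, $\alpha>1$. For $\varepsilon>0$ put*

$$Q_n=\inf_{\mathcal B\ne\emptyset}\Big\{n\mu(\mathcal B)+a\big(\varepsilon/\|\mathcal B\|\big)^\alpha\Big\}.\tag{9}$$

*Then $Q_n\to\infty$, $Q_n/n\to0$, and $-\log\mathbb P(J_n>\varepsilon)\sim Q_n$.*

**Remark 4** Let $X$ be uniform on the unit cube, divided into $k=k_n$ equal cubes with $k\to\infty$ and $k/n\to0$. Let $Z$ be $N(0,\sigma^2)$. Then

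$$Q_n=\min_{1\le l\le k}\Big(\frac{ln}k+\frac{\varepsilon^2k^2}{2\sigma^2l}\Big).$$

This is asymptotic to $n/k$ if $k^3/n\to0$, and to $(\varepsilon/\sigma)\sqrt{2nk}$ if $k^3/n\to\infty$. For $k\sim(\sigma^2n/\varepsilon^2)^{1/3}$ it is asymptotic to $\frac32(n\varepsilon/\sigma)^{2/3}$. Thus (8) is attained already by the uniform distribution.

## PROOFS

Introduce the weights

$$W_i=\frac{n\,\mu(A_n(X_i))}{N(A_n(X_i))},\qquad\text{so that}\qquad\sum_{i=1}^nW_i\le n.$$

In Lemmas 1–3, $n$ and the partition are arbitrary. Throughout, $U$ is a nonnegative measurable function of $(X,Y)$, and $U_i$ is the same function of $(X_i,Y_i)$.

The first lemma builds on the classical formula for reciprocal factorial moments of a binomial variable (Chao and Strawderman, 1972).

**Lemma 1** *If $f(w,u)=\sum_{a\ge0}c_a(u)w^a$ with measurable $c_a\ge0$, then*

$$\mathbb E\prod_{i=1}^n\big(1+f(W_i,U_i)\big)\le\exp\Big(n\,\mathbb E\int_0^\infty f(w,U)e^{-w}\,dw\Big).$$

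**Proof** We first show that for $1\le s\le n$ and integers $a_1,\dots,a_s\ge0$,

$$\mathbb E\Big(\prod_{i=1}^sW_i^{a_i}\ \Big|\ (X_i,Y_i)_{i\le s}\Big)\le\frac{n^s(n-s)!}{n!}\prod_{i=1}^sa_i!.\tag{10}$$

Put $t=\sum a_i$. For every integer $b\ge0$,

$$\frac1{(b+s)^t}\le\frac{b!}{(b+t)!}\prod_{i=1}^sa_i!.\tag{11}$$

To see this, list the $t$ factors of $\prod a_i!$ as $d_1\le\dots\le d_t$. No integer occurs more than $s$ times, so $d_k\ge\max(1,k/s)$. Therefore $b+k\le d_k(b+s)$. Multiplication over $k$ gives (11).

Let $A_1,\dots,A_l$ be the distinct cells containing $X_1,\dots,X_s$. Put $p_j=\mu(A_j)$ and $p_0=1-\sum_{j=1}^lp_j$. Let $t_j$ be the sum of the $a_i$ with $X_i\in A_j$, and let $R_j$ count the points $X_{s+1},\dots,X_n$ in $A_j$. Applying (11) within each cell gives

$$\prod_{i=1}^sW_i^{a_i}\le n^t\prod_{i=1}^sa_i!\ \prod_{j=1}^l\frac{p_j^{t_j}R_j!}{(R_j+t_j)!}.$$

Conditionally, the $R_j$ are multinomial counts. The conditional mean of the last product is thus

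$$(n-s)!\sum_{b_0+\dots+b_l=n-s}\frac{p_0^{b_0}}{b_0!}\prod_{j=1}^l\frac{p_j^{b_j+t_j}}{(b_j+t_j)!}\le\frac{(n-s)!}{(n-s+t)!},$$

because the sum is part of the expansion of $(p_0+\dots+p_l)^{n-s+t}/(n-s+t)!$. Finally, $(n-s+t)!\ge n!\,n^{t-s}$ whatever the sign of $t-s$. This proves (10).

Now put $\Phi=\sum_aa!\,\mathbb Ec_a(U)=\mathbb E\int_0^\infty f(w,U)e^{-w}dw$. Expand the product in the lemma, and use exchangeability and (10). All terms are nonnegative, and the expectation is at most

$$\sum_{s=0}^n\binom ns\frac{n^s(n-s)!}{n!}\Phi^s\le e^{n\Phi}.\qquad\square$$

**Lemma 2** *For every real $t$, $\ \mathbb P(W_1>t\mid X_1,Y_1)\le e^{1-t}$.*

**Proof** We may assume $t>1$. Conditionally, $W_1=np/(1+R)$, where $p=\mu(A_n(X_1))$ and $R$ is binomial $(n-1,p)$. Let $k$ be the largest integer smaller than $np/t$. Then $W_1>t$ means $R\le k-1$. We may assume $k\ge1$, and then $t<n$ and $k\le n-1$.

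Let $D_1,\dots,D_n$ be the spacings of $n-1$ independent uniform points in $[0,1]$. They are identically distributed, and

$$\mathbb P(R\le k-1)=\mathbb P(D_1+\dots+D_k>p).$$

Use $p>kt/n$, the inequality $I_{[z>t]}\le(z-t+1)_+$, and convexity. The last probability is at most

$$\mathbb E\Big(\frac nk\sum_{j=1}^kD_j-t+1\Big)_+\le\mathbb E(nD_1-t+1)_+=\int_{t-1}^n\Big(1-\frac vn\Big)^{n-1}dv=\Big(1-\frac{t-1}n\Big)^n\le e^{1-t}.\qquad\square$$

The next lemma combines these two estimates by the truncation method of Fuk and Nagaev (1971).

**Lemma 3** *Let $\mathbb EU<\infty$, $t>0$ and $0<\gamma<1$. Put $C=e/(1-\gamma)$ and $q=n\,\mathbb E\exp(-\gamma^2nt/U)$. Then*

$$\mathbb P\Big(\frac1n\sum_{i=1}^n(W_i+1)U_i>t+C\,\mathbb EU\Big)\le e^2q+e\,(Cq)^{1/\gamma}.$$

**Proof** We may assume $0<Cq<1$. Put $x=\gamma nt$ and $V_i=(W_i+1)U_i$, so that $q=n\,\mathbb Ee^{-\gamma x/U}$. By Lemma 2,

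$$\mathbb P\big(\max_iV_i>x\big)\le ne^2\,\mathbb Ee^{-x/U}\le e^2q.\tag{12}$$

Define $\theta>0$ by $e^{\theta x}=1/(Cq)$, and set

$$f(w,u)=\begin{cases}\exp(\theta u(w+1))-1,&\theta u\le\gamma,\\ \exp\big(\theta x-\gamma x/u+\gamma(w+1)\big),&\theta u>\gamma.\end{cases}$$

The power series of $f$ in $w$ has nonnegative coefficients. Moreover,

$$\exp\big(\theta\min\{(w+1)u,x\}\big)\le1+f(w,u).$$

This is clear in the first case. In the second it follows from $\theta\min\{z,x\}\le(\theta-\gamma/u)x+(\gamma/u)z$.

In the first case,

$$\int_0^\infty f(w,u)e^{-w}dw=\frac{e^{\theta u}-1+\theta u}{1-\theta u}\le C\theta u,$$

since $e^v-1\le(e-1)v$ on $[0,1]$. In the second case the integral is at most $Ce^{\theta x}e^{-\gamma x/u}$. Lemma 1 therefore yields

$$\mathbb E\exp\Big(\theta\sum_i\min\{V_i,x\}\Big)\le\exp\big(Cn\theta\,\mathbb EU+Cqe^{\theta x}\big)=\exp(Cn\theta\,\mathbb EU+1).$$

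By Markov's inequality,

$$\mathbb P\Big(\sum_i\min\{V_i,x\}>nt+Cn\,\mathbb EU\Big)\le e^{1-\theta x/\gamma}=e\,(Cq)^{1/\gamma}.$$

Adding (12) completes the proof. $\square$

For bounded responses we need a concave form of Hoeffding's bound. Let

$$g(v)=\begin{cases}e^{-2v^2},&0\le v\le1/2,\\ 2e^{-1/2}(1-v),&1/2\le v\le1.\end{cases}$$

The linear piece is the tangent to $e^{-2v^2}$ at its inflection point. Thus $g$ is concave, and $1-v\le g(v)\le e^{-2v^2}$.

**Lemma 4** *If $\bar\xi$ is the average of $N\ge1$ i.i.d. variables with values in $[0,1]$ and mean $y$, then $\mathbb P(|\bar\xi-y|\ge v)\le2g(v)^N$ for $0\le v\le1$.*

**Proof** By symmetry it suffices to bound the upper tail by $g(v)^N$. Put $z=y+v$. The cases $v=0$, $y=0$ and $z>1$ are trivial. If $z=1$, the probability is at most $y^N=(1-v)^N$. Otherwise, Theorem 1 of Hoeffding (1963) bounds it by $e^{-NI}$, where

$$I=z\log\frac zy+(1-z)\log\frac{1-z}{1-y}=\int_0^v\frac{u\,du}{(z-u)(1-z+u)}.$$

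The denominator never exceeds $1/4$. For $u>1/2$ it is at most $u(1-u)$, because $z-u\le1-u<1/2$. Integration gives $I\ge-\log g(v)$. $\square$

**Proof of Theorem 1** (i) We start from the decomposition of Devroye and Györfi (1985). We then take a union bound over subexponentially many deviation patterns, in the spirit of Beirlant, Devroye, Györfi and Vajda (2001).

Fix $0<\delta<\varepsilon/(6K)$ and a ball $S$ with $\mu(S^c)\le\delta$. Let $A_1,\dots,A_k$ be the cells of positive measure that meet $S$. By (2), $k=o(n)$. Put $p_j=\mu(A_j)$, $p_0=1-\sum_{j=1}^k p_j$ and $y_j=\mathbb E(Y\mid X\in A_j)$. Lemma 2 of Devroye and Györfi (1985) states that, under (3),

$$\sum_{j=1}^k\int_{A_j}|y_j-m|\,d\mu\to0.$$

If $N(A_j)>0$, let $\Delta_j$ be the value of $|m_n-y_j|/(2K)$ on $A_j$. Otherwise let $\Delta_j=1$. For large $n$,

$$J_n\le2K\Big(2\delta+\sum_jp_j\Delta_j\Big).$$

Round the $\Delta_j$ down to multiples of $\delta$. If $J_n>\varepsilon$, then $\Delta_j\ge v_j$ for all $j$, for one of at most $(1+1/\delta)^k$ nonrandom vectors $v\in[0,1]^k$ satisfying $\sum p_jv_j\ge\varepsilon/(2K)-3\delta$.

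Fix such a vector, and condition on the cells in which the $X_i$ lie. The $\Delta_j$ are then independent. By Lemma 4 (with $0^0=1$), the multinomial theorem and the concavity of $g$,

$$\mathbb P(\Delta_j\ge v_j\text{ for all }j)\le2^k\,\mathbb E\prod_jg(v_j)^{N(A_j)}=2^k\Big(p_0+\sum_jp_jg(v_j)\Big)^n\le2^kg\Big(\sum_jp_jv_j\Big)^n.$$

Consequently

$$\mathbb P(J_n>\varepsilon)\le(2+2/\delta)^k\exp\Big(-2n\Big(\frac\varepsilon{2K}-3\delta\Big)^2\Big).$$

Since $k=o(n)$ and $\delta$ can be arbitrarily small, (i) follows.

(ii) Put $\gamma=c^{1/3}$ and $C=e/(1-\gamma)$. Write $Y=Y'+Y''$ with $Y''=YI_{[|Y|>K]}$, and let $U=|Y''|^r$. Choose $K$ so large that

$$\delta:=\varepsilon^{1/r}-(\gamma\varepsilon+C\,\mathbb EU)^{1/r}-(\mathbb EU)^{1/r}>0.$$

Primes will mark the regression functions, estimates and errors belonging to $Y'$ and $Y''$. The estimate (1) is linear in the responses. Jensen's inequality gives $\int|m''|^rd\mu\le\mathbb EU$ and

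$$\int|m_n''|^r\,d\mu\le T_n:=\frac1n\sum_{i=1}^n(W_i+1)U_i,\tag{13}$$

where the added $1$ accounts for the empty cells. Also $J'_{n,r}\le(2K)^{r-1}J_n'$. By Minkowski's inequality,

$$\mathbb P(J_{n,r}>\varepsilon)\le\mathbb P\big(J_n'>\delta^r(2K)^{1-r}\big)+\mathbb P(T_n>\gamma\varepsilon+C\,\mathbb EU).$$

Apply (i) to the first term. Apply Lemma 3 with $t=\gamma\varepsilon$ to the second, noting that $q\le H_n(c\varepsilon)$. For some $b>0$ and all large $n$,

$$\mathbb P(J_{n,r}>\varepsilon)\le e^{-bn}+e^2H_n(c\varepsilon)+e\big(CH_n(c\varepsilon)\big)^{1/\gamma}.$$

By (5), the first and last terms are $o(H_n(c\varepsilon))$. As $e^2<8$, this proves (6). $\square$

**Proof of Theorem 2** Let $Y$ have law $F$, and choose $K$ with $\mathbb P(|Y|^r\le K)\ge1/2$. Put

$$\rho=c^{1/3},\qquad t_j=\rho^j,\qquad p_j=\rho\varepsilon/t_j,\qquad\pi_j=\mathbb P(t_j\le|Y|^r<t_{j+1}).$$

The moment condition gives $\sum_{j\ge1}\pi_j/p_j<\infty$. We can therefore choose $j_0\ge1$ such that $t_{j_0}>K$, $\sum_{j\ge j_0}p_j\le1/4$ and, for all $j\ge j_0$,

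$$\pi_j\le p_j,\qquad1-p_j\ge e^{-\rho p_j},\qquad K+t_{j+1}\pi_j/p_j<(1-\rho^{-1/r})^r\,t_j.\tag{14}$$

Below, all indices $j,l$ are at least $j_0$. Let $x_j=(j,0,\dots,0)$. Set $X=x_j$ on $\{t_j\le|Y|^r<t_{j+1}\}$. Using auxiliary randomization, also set $X=x_j$ on a part of $\{|Y|^r\le K\}$ of probability $p_j-\pi_j$, these parts being disjoint. Elsewhere set $X=0$.

Then $\mu(\{x_j\})=p_j$. By Jensen's inequality and (14),

$$|m(x_j)|<(1-\rho^{-1/r})\,t_j^{1/r}.$$

For large $n$ the cells have diameter less than one, so the atoms of $\mu$ lie in distinct cells.

Let $E_j$ be the event that exactly one $X_i$ equals $x_j$ and that its response satisfies $|Y_i|^r\ge t_j$. On $E_j$,

$$J_{n,r}\ge p_j|Y_i-m(x_j)|^r>p_jt_j/\rho=\varepsilon.$$

We have $\mathbb P(E_j)=n\pi_j(1-p_j)^{n-1}\le\pi_j/p_j$. By dominated convergence, $s_n:=\sum_j\mathbb P(E_j)\to0$. For $j\ne l$,

$$\mathbb P(E_j\cap E_l)=n(n-1)\pi_j\pi_l(1-p_j-p_l)^{n-2}\le2\,\mathbb P(E_j)\,\mathbb P(E_l).$$

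Bonferroni's inequality gives $\mathbb P(J_{n,r}>\varepsilon)\ge s_n-s_n^2$.

On $\{t_j\le|Y|^r<t_{j+1}\}$, (14) yields

$$(1-p_j)^{n-1}\ge\exp(-n\rho^2\varepsilon/t_j)\ge\exp(-cn\varepsilon/|Y|^r).$$

Hence $s_n\ge H_n(c\varepsilon)-n\exp(-cn\varepsilon/t_{j_0})$. By (5) the right side is $(1-o(1))H_n(c\varepsilon)$, and (7) follows. $\square$

**Proof of Theorem 3** Let $M=\sup|m|$.

*Size of $Q_n$.* Since $\|\mathcal B\|\le\mu(\mathcal B)$, we have $Q_n\ge\min_{p>0}\{np+a(\varepsilon/p)^\alpha\}\to\infty$.

Let $\delta>0$. As the support of $\mu$ is infinite, one of its points is the centre of a ball $S$ with $\mu(S)\le\delta$. The concentric ball $S'$ of half the radius has positive mass. Let $\mathcal B$ consist of the $l$ cells of positive measure that meet $S'$. By (2) and (3), $l=o(n)$ and eventually $\mu(S')\le\mu(\mathcal B)\le\delta$. Hölder's inequality gives $\mu(\mathcal B)\le l^{1/\alpha}\|\mathcal B\|$, so

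$$Q_n\le n\delta+al\big(\varepsilon/\mu(S')\big)^\alpha=n\delta+o(n).$$

Hence $Q_n/n\to0$.

*Lower bound for the probability.* Choose $\mathcal B$ for which the expression in (9) is at most $Q_n+1$. Then $\mu(\mathcal B)\to0$. Since $\beta/\alpha=\beta-1$, the quantity $\|\mathcal B\|^\beta$ is at least a positive constant times $Q_n^{1-\beta}$.

Let $\mathcal B'$ consist of the cells of $\mathcal B$ with mass greater than $1/Q_n$, and call their masses $p_1,\dots,p_l$. Then

$$l\le Q_n\mu(\mathcal B)=o(Q_n),\qquad0\le\|\mathcal B\|^\beta-\|\mathcal B'\|^\beta\le Q_n^{1-\beta}\mu(\mathcal B).$$

In particular $\|\mathcal B'\|\sim\|\mathcal B\|$. Put $t_j=\varepsilon p_j^{\beta-1}/\|\mathcal B'\|^\beta$, so that

$$\sum_jp_jt_j=\varepsilon,\qquad\sum_jt_j^\alpha=(\varepsilon/\|\mathcal B'\|)^\alpha.$$

Suppose that, for every $j$, the $j$-th cell of $\mathcal B'$ contains exactly one observation, whose noise exceeds $t_j+2M$ in absolute value. Then $J_n>\varepsilon$. Therefore

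$$\mathbb P(J_n>\varepsilon)\ge\big(1-\mu(\mathcal B)\big)^n\prod_{j=1}^l\Big[(n-l)p_j\,\mathbb P(|Z|>t_j+2M)\Big].$$

For large $n$, $(n-l)p_j\ge(n-l)/Q_n\ge1$. For each $\eta>0$ there is a $D$ such that

$$\mathbb P(|Z|>t+2M)\ge\exp(-(1+\eta)at^\alpha-D)\qquad\text{for all }t\ge0.$$

It follows that $-\log\mathbb P(J_n>\varepsilon)\le(1+\eta+o(1))Q_n+Dl$. Since $l=o(Q_n)$ and $\eta$ is arbitrary,

$$-\log\mathbb P(J_n>\varepsilon)\le(1+o(1))Q_n.$$

*Upper bound for the probability.* Fix $0<\eta<1/4$ and put $b=(1-\eta)a$. Define $\kappa$ by $\sup_{t\ge0}(ut-bt^\alpha)=\kappa u^\beta$ for $u\ge0$. By convex duality, $\sup_{u\ge0}(ut-\kappa u^\beta)=bt^\alpha$.

Now take $Y''=ZI_{[|Z|>K]}$, $Y'=Y-Y''$ and $U=|Y''|$. Choose $K$ so large that $\log\mathbb Ee^U$ and $\log\mathbb Ee^{bU^\alpha}$ are both at most $\eta\varepsilon$. Then $\mathbb EU\le\eta\varepsilon$, and

$$\log\mathbb Ee^{uU}\le\eta\varepsilon u+\kappa u^\beta,\qquad u\ge0.\tag{15}$$

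For $u\le1$ this follows from convexity, and for $u\ge1$ from $uU\le\kappa u^\beta+bU^\alpha$.

Let $w_i=(W_i+1)/n$, so that $\sum w_i\le2$, and write $\|w\|$ for the $\ell_\beta$ norm. As in (13), $J_n\le J_n'+\mathbb EU+\sum w_iU_i$. The $U_i$ are independent of the $X_i$. Use Theorem 1(i) for the bounded response $Y'$, and Chernoff's bound with (15), conditionally on the $X_i$. For some $b'>0$ and large $n$, this gives

$$\mathbb P(J_n>\varepsilon)\le e^{-b'n}+\mathbb E\exp\Big(-b\big((1-4\eta)\varepsilon/\|w\|\big)^\alpha\Big).\tag{16}$$

Put $L=(n/Q_n)^{1/2}$, which tends to infinity. Let $\hat{\mathcal B}$ be the random family of cells with $1\le N(A)\le n\mu(A)/L$. It is contained in the nonrandom family $\mathcal L$ of cells with $n\mu(A)\ge L$, which has at most $n/L=LQ_n$ members.

The vector with entries $(W_i/n)I_{[W_i\ge L]}$ has norm at most $\|\hat{\mathcal B}\|$. The remainder of $w$ has entries in $[0,(L+1)/n]$ with sum at most $2$. Hence

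$$\|w\|\le\|\hat{\mathcal B}\|+\rho_n,\qquad\rho_n=2\Big(\frac{L+1}n\Big)^{1/\alpha},\qquad\rho_n^\alpha Q_n\to0.$$

For large $n$, two inequalities hold for all $\mathcal B\subset\mathcal L$, including the empty family. First, $\hat{\mathcal B}=\mathcal B$ forces the cells of $\mathcal B$ to hold at most $n\mu(\mathcal B)/L$ observations in total. The binomial Chernoff bound gives

$$\mathbb P(\hat{\mathcal B}=\mathcal B)\le\exp\Big(-n\mu(\mathcal B)\Big(1-\frac{1+\log L}L\Big)\Big)\le e^{-(1-\eta)n\mu(\mathcal B)}.$$

Second,

$$n\mu(\mathcal B)+a\Big(\frac\varepsilon{\|\mathcal B\|+\rho_n}\Big)^\alpha\ge(1+\eta)^{-\alpha}Q_n.$$

If $\rho_n\le\eta\|\mathcal B\|$, this follows from (9). Otherwise it follows from $\|\mathcal B\|+\rho_n\le(1+1/\eta)\rho_n$ and $\rho_n^\alpha Q_n\to0$.

Put $\zeta=(1-\eta)(1-4\eta)^\alpha$, and note that $\zeta\le1-2\eta$. By the two inequalities, the expectation in (16) is at most

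$$e^{-\zeta(1+\eta)^{-\alpha}Q_n}\sum_{\mathcal B\subset\mathcal L}e^{-\eta n\mu(\mathcal B)}.$$

The sum equals

$$\prod_{A\in\mathcal L}\big(1+e^{-\eta n\mu(A)}\big)\le\exp\big(Q_nLe^{-\eta L}\big)=e^{o(Q_n)}.$$

Since $Q_n=o(n)$, we obtain

$$\liminf_{n\to\infty}\frac{-\log\mathbb P(J_n>\varepsilon)}{Q_n}\ge\zeta(1+\eta)^{-\alpha}.$$

Letting $\eta\to0$ finishes the proof. $\square$
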